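**Research article**

Claude

*Autonomous unpublished manuscript*

# A fixed point proof of the Pontryagin maximum principle for fractional evolution equations with a compact semigroup and convex endpoint constraints

**Abstract:** We give a short proof of the maximum principle of Oh and Moon for Caputo fractional evolution equations in a Banach space. As in their work, the semigroup is compact, the endpoint constraints are closed and convex, and a variational set is finite codimensional. Compactness allows us to replace the first variations at the optimal pair by a polytope. One application of Kakutani's theorem and one supporting hyperplane then yield a nonzero multiplier. The proof needs no Ekeland principle, no limit of approximate multipliers, and no state-transition operator.

The published statement requires two sign corrections and the exclusion of one degenerate case. In that case the initial constraint set is unbounded, and the variational set has empty interior although its closure does not. We show by a fractional diffusion example that the statement can be false there. In every other case we prove all of its conclusions, with the corrected signs and under weaker regularity assumptions.

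## 1. Introduction

On a real Banach space $\mathsf X$, we study the controlled Caputo equation of order $\alpha\in(0,1)$

$$
{}^{\mathrm C}\mathrm D^\alpha_{0+}[X](t)+AX(t)=f(t,X(t),u(t)),\quad t\in(0,T],\qquad X(0)=X_0, \tag{1.1}
$$

where $-A$ generates a compact semigroup. For $\beta>0$, the cost is

$$
J(X_0;u)=\int_0^T\frac{(T-t)^{\beta-1}}{\Gamma(\beta)}\,l(t,X(t),u(t))\,\mathrm dt+m(X_0,X(T)). \tag{1.2}
$$

Both endpoints must lie in given closed convex sets:

$$
(X_0,X(T))\in\mathsf F_0\times\mathsf F_T. \tag{1.3}
$$

We seek necessary conditions for the problem

$$
\textbf{(P)}\qquad\text{minimize }J(X_0;u)\text{ over all }(X_0,u)\text{ satisfying (1.1) and (1.3).}
$$

Fractional maximum principles were obtained in [2, 11] for $\mathsf X=\mathbb R^n$, and in [14] for evolution equations without endpoint constraints. When such constraints are present in infinite dimensions, the difficulty is to find a multiplier that is not zero. For equations of integer order, the standard method [4, 10] uses Ekeland's principle to produce approximate multipliers. A finite codimensionality condition then keeps their weak-$*$ limit from vanishing. That condition is studied further in [12, 13], and multiplier rules under the weaker condition of quasisolidity appear in [8, 9].

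Oh and Moon [16, Theorem 3.1] carried the Ekeland method over to **(P)**. Theirs is the only proof for this problem that we know. It has nine steps, including two rounds of variational estimates, an analysis of the distance functions of the constraints, and an appeal to the nontriviality lemma of [10]. It also relies on representation formulas for left and right fractional state-transition operators.

Our contributions are the following.

(a) We give a shorter proof of the maximum principle for **(P)** (Theorem 3.1). It covers the hypotheses of [16] except for one degenerate case, which Assumption 4 excludes. That case cannot occur if $\mathsf F_0$ is bounded or if $\mathsf F_T$ is finite codimensional. We also correct two signs.

(b) We show that the exclusion cannot be dropped, by giving a counterexample to the statement printed in [16] (Proposition 4.1).

The proof compares with earlier work as follows.

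(i) We linearize once, at the optimal pair. For bounded $\mathsf F_0$, the first variations form a precompact set, so finitely many of them suffice. Kakutani's theorem on a simplex then shows that the origin is a boundary point of a certain closed convex set (Lemma 5.2). The multiplier is a supporting functional of that set and is nonzero by construction. This removes the penalized problem, the second linearization, the distance functions, the weak-$*$ limit and the nontriviality lemma. One use of Fubini's theorem replaces the state-transition operators.

(ii) Several ingredients are classical. Combining rapidly switched controls on a simplex with a fixed point theorem goes back to Gamkrelidze [5] and Neustadt [15]. Recent short proofs for ordinary differential equations are given in [1, 3]. Precompactness of reachable sets for compact semigroups is familiar as an obstruction to exact controllability [19]. We also use Rådström's cancellation argument [18], a Baire argument like the one in [13, Theorem 3.1], and Bielecki's weighted norms. What we add is the observation that these tools together handle the infinite-dimensional constraint (1.3) directly.

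Section 2 fixes the setting, and Section 3 states the theorem. Section 4 contains the counterexample. The theorem is proved in Section 5, and Section 6 concludes. Two short appendices prove the facts about Volterra equations that we use.

## 2. Notation and problem statement

### 2.1. Notation

We write $|\cdot|$ for the norms of vectors and operators, $\|\cdot\|_p$ for the $L^p$ norm on $[0,T]$, and $\langle\cdot,\cdot\rangle$ for the pairing of $\mathsf X^*$ with $\mathsf X$. The closure and the convex hull are denoted by $\operatorname{cl}$ and $\operatorname{co}$. The normal cone to a convex set $\mathsf F$ at $x\in\mathsf F$ is

$$
N_{\mathsf F}(x)=\{\varphi\in\mathsf X^*\mid\langle\varphi,y-x\rangle\le0\text{ for all }y\in\mathsf F\}.
$$

Put $(k*h)(t)=\int_0^tk(t-s)h(s)\,\mathrm ds$ and $\gamma_\nu(t)=t^{\nu-1}/\Gamma(\nu)$. The Riemann–Liouville (RL) integrals and the two derivatives that we need are

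$$
\mathrm I^\nu_{0+}[h]=\gamma_\nu*h,\qquad
\mathrm I^\nu_{T-}[h](t)=\int_t^T\gamma_\nu(s-t)h(s)\,\mathrm ds,
$$

$$
{}^{\mathrm C}\mathrm D^\alpha_{0+}[h]=\frac{\mathrm d}{\mathrm dt}\mathrm I^{1-\alpha}_{0+}[h-h(0)],\qquad
{}^{\mathrm{RL}}\mathrm D^\alpha_{T-}[h]=-\frac{\mathrm d}{\mathrm dt}\mathrm I^{1-\alpha}_{T-}[h].
$$

Let $w(t)=\gamma_\beta(T-t)$. We fix $q\in(1,\infty)$ with $q\alpha>1$ and $q\beta>1$. Then $\gamma_\alpha,\gamma_\beta\in L^{q'}([0,T])$, where $q'=q/(q-1)$.

### 2.2. Problem statement

Let $\mathcal U$ be the set of measurable maps from $[0,T]$ to the control space $\mathsf U$.

**Assumption 1.**

(i) *$-A$ generates a uniformly bounded $C_0$-semigroup $(\mathcal T(t))_{t\ge0}$, and $\mathcal T(t)$ is compact for $t>0$.*

(ii) *The metric space $\mathsf U$ is separable.*

(iii) *The map $f:[0,T]\times\mathsf X\times\mathsf U\to\mathsf X$ is measurable in $t$, continuous in $(X,u)$, and Fréchet differentiable in $X$. Both $f(t,0,u)$ and $\partial_Xf(t,X,u)$ are uniformly bounded.*

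**Assumption 2.** *The real-valued function $l$ has the properties in Assumption 1(iii). The function $m:\mathsf X\times\mathsf X\to\mathbb R$ is Fréchet differentiable. The sets $\mathsf F_0,\mathsf F_T\subset\mathsf X$ are closed and convex.*

The ranges of the compact operators $\mathcal T(1/n)$ have dense union, so $\mathsf X$ is separable. Let $\Phi_\alpha$ be the Wright probability density on $(0,\infty)$, whose $n$th moment is $n!/\Gamma(1+\alpha n)$. Define

$$
S(t)=\int_0^\infty\Phi_\alpha(r)\mathcal T(t^\alpha r)\,\mathrm dr,\qquad
K(t)=\alpha t^{\alpha-1}\int_0^\infty r\,\Phi_\alpha(r)\mathcal T(t^\alpha r)\,\mathrm dr. \tag{2.1}
$$

We use the following standard facts [20, Section 3].

- $S$ is bounded and strongly continuous on $[0,\infty)$, and $S(0)$ is the identity.
- $S(t)$ and $K(t)$ are compact for $t>0$, and $|K(t)|\le\gamma_\alpha(t)\sup_r|\mathcal T(r)|$.
- The Laplace transforms of $S$ and $K$ are $\lambda^{\alpha-1}(\lambda^\alpha+A)^{-1}$ and $(\lambda^\alpha+A)^{-1}$.

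A compact semigroup is norm continuous for $t>0$ [17, Chapter 2, Theorem 3.2], and hence so is $K$. The operators $K(t)$ commute with $A$ on $D(A)$. Comparing Laplace transforms gives, for $t>0$,

$$
(\gamma_{1-\alpha}*K)(t)=S(t),\qquad S(t)x+\int_0^tK(r)Ax\,\mathrm dr=x\quad(x\in D(A)). \tag{2.2}
$$

As in [16, 20], the state is the mild solution of (1.1), that is, the continuous solution of

$$
X=S(\cdot)X_0+K*f(\cdot,X,u). \tag{2.3}
$$

By Lemma A.2, it exists and is unique for every $(X_0,u)\in\mathsf X\times\mathcal U$.

**Remark 2.1.** Assumptions 1 and 2 follow from the assumptions with the same numbers in [16], which include compactness of the semigroup. That paper also requires $\alpha>1/2$, $\beta\ge1$, analyticity, Lipschitz dependence of $f$ on $u$, continuity of the derivatives, and a smallness condition involving $T^\alpha$. We use none of these. As in the proof in [16], optimality refers to both $X_0$ and $u$.

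## 3. Statement of main result: maximum principle for (P)

Fix an optimal pair $(\overline X,\overline u)$ and put $\overline X_0=\overline X(0)$. We write $\partial_X\overline f(t)$ and $\partial_X\overline l(t)$ for the derivatives at $(t,\overline X(t),\overline u(t))$. The two partial derivatives of $m$ at $(\overline X_0,\overline X(T))$ are $\partial_{X_0}\overline m$ and $\partial_X\overline m$. For $u\in\mathcal U$, let

$$
\Delta_uf(t)=f(t,\overline X(t),u(t))-f(t,\overline X(t),\overline u(t)),
$$

and define $\Delta_ul$ in the same way.

For $a\in\mathsf X$, let $Z^{a,u}$ be the solution of

$$
Z=S(\cdot)a+K*(\partial_X\overline f\,Z+\Delta_uf). \tag{3.1}
$$

Lemma A.2 applies here because $t\mapsto\partial_X\overline f(t)x$ is measurable, being a limit of difference quotients. By linearity, $Z^{a,u}(T)=Ga+Z^{0,u}(T)$, where $Ga:=Z^{a,\overline u}(T)$. The variational sets of [16, (3.1), (3.2)], in mild form, are the convex sets

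$$
\mathcal R=\operatorname{co}\{Z^{0,u}(T)\mid u\in\mathcal U\},\qquad \mathcal Q=\mathsf F_T-G\mathsf F_0.
$$

A convex set is *finite codimensional* if its closed affine hull has finite codimension and its closure has an interior point relative to that hull. This is the definition of [10, Chapter 4, Definition 1.5] that is used in [16]; see also [13, Definition 2.2].

**Assumption 3.** *The set $\mathcal R-\mathcal Q$ is finite codimensional.*

**Assumption 4.** *If $\mathsf F_0$ is unbounded and $\operatorname{cl}(\mathcal R-\mathcal Q)$ has an interior point in $\mathsf X$, then so does $\mathcal R-\mathcal Q$.*

The adjoint equation is

$$
{}^{\mathrm{RL}}\mathrm D^\alpha_{T-}[P]=-A^*P+h,\qquad
h(t):=\partial_X\overline f(t)^*P(t)+\mathsf p^0w(t)\partial_X\overline l(t). \tag{3.2}
$$

Since $A$ may be unbounded, we call $P\in L^1([0,T];\mathsf X^*)$ a *solution with terminal value* $\eta\in\mathsf X^*$ if, for almost every $t$,

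$$
\langle\mathrm I^{1-\alpha}_{T-}[P](t),x\rangle=\langle\eta,x\rangle+\int_t^T\big(\langle h(s),x\rangle-\langle P(s),Ax\rangle\big)\,\mathrm ds\quad\text{for all }x\in D(A). \tag{3.3}
$$

Lemma B.1 shows that this is the same as being a mild solution. It also shows that $\mathrm I^{1-\alpha}_{T-}[P]$ is then weak-$*$ continuous on $[0,T)$ with limit $\eta$ at $T$. We denote this limit by $\mathrm I^{1-\alpha}_{T-}[P](T)$.

**Theorem 3.1.** *Let $(\overline X,\overline u)$ be optimal for **(P)**, and suppose that Assumptions 1–4 hold. Then some $(\mathsf p^0,\varphi_1,\varphi_2)\in\mathbb R\times\mathsf X^*\times\mathsf X^*$ has the following properties.*

(i) **Nontriviality:** *$(\mathsf p^0,\varphi_1,\varphi_2)\ne0$, $\mathsf p^0\le0$, $\varphi_1\in N_{\mathsf F_0}(\overline X_0)$, and $\varphi_2\in N_{\mathsf F_T}(\overline X(T))$.*

(ii) **Adjoint equation:** *Equation (3.2) has exactly one solution $P\in L^1([0,T];\mathsf X^*)$ with terminal value $-\varphi_2+\mathsf p^0\partial_X\overline m$.*

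(iii) **Transversality:** *We have*

$$
\mathrm I^{1-\alpha}_{T-}[P](T)=-\varphi_2+\mathsf p^0\partial_X\overline m,\qquad
\mathrm I^{1-\alpha}_{T-}[P](0)=\varphi_1-\mathsf p^0\partial_{X_0}\overline m. \tag{3.4}
$$

*Moreover, for all $(x,y)\in\mathsf F_0\times\mathsf F_T$,*

$$
\big\langle\mathrm I^{1-\alpha}_{T-}[P](0)+\mathsf p^0\partial_{X_0}\overline m,\,x-\overline X_0\big\rangle
-\big\langle\mathrm I^{1-\alpha}_{T-}[P](T)-\mathsf p^0\partial_X\overline m,\,y-\overline X(T)\big\rangle\le0. \tag{3.5}
$$

(iv) **Hamiltonian maximization:** *Put*

$$
H(t,v)=\langle P(t),f(t,\overline X(t),v)\rangle+\mathsf p^0w(t)\,l(t,\overline X(t),v).
$$

*Then $H(t,\overline u(t))=\max_{v\in\mathsf U}H(t,v)$ for almost every $t\in[0,T]$.*

**Remark 3.1.** Assumption 4 is absent from [16], but Proposition 4.1 shows that the theorem is false without it. It is automatic in each of the following situations.

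(a) $\mathsf F_0$ is bounded, as it is when the initial state is prescribed.

(b) The codimension in Assumption 3 is positive.

(c) Assumption 3 is read as asking for a relative interior point of $\mathcal R-\mathcal Q$ itself, rather than of its closure.

(d) $\mathsf F_T$ is finite codimensional, as in the application in [16, Section 4].

Only (d) needs an argument. Let $\mathsf X_1\subset\mathsf X_2$ be the direction spaces of the closed affine hulls of $\mathsf F_T$ and of $\mathcal R-\mathcal Q=(\mathcal R+G\mathsf F_0)-\mathsf F_T$. Since $\mathsf X_1$ has finite codimension, $\mathcal R+G\mathsf F_0$ contains a simplex $\Sigma$ whose edges span a complement of $\mathsf X_1$ in $\mathsf X_2$. Then $\Sigma-\mathsf F_T$ has an interior point relative to a translate of $\mathsf X_2$. This gives both Assumption 3 and Assumption 4.

**Remark 3.2.** The statement in [16] has the opposite sign for the $\partial_X\overline l$ term of (3.2) and for the $\partial_{X_0}\overline m$ term of (3.5). Our signs agree with formulas (5.31) and (5.35) in the proof there.

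To confirm them, take $\mathsf X=\mathsf F_0=\mathsf F_T=\mathbb R$, $A=0$, $f=0$, $T=\beta=1$, $l=X$ and $m(x,y)=x-2y$. Every pair is optimal, and (i) forces $\varphi_1=\varphi_2=0$ and $\mathsf p^0\ne0$. By (3.4), $\mathrm I^{1-\alpha}_{T-}[P]$ equals $-\mathsf p^0$ at $0$ and $-2\mathsf p^0$ at $1$. This is incompatible with reversing either sign.

## 4. An example: fractional diffusion with a free initial state

Let $O\subset\mathbb R^3$ be a bounded smooth domain, let $\mathsf X=L^2(O)$, and let $-A$ be the Dirichlet Laplacian. Take

$$
f=0,\qquad l=0,\qquad m(x,y)=\langle c,x\rangle,\qquad \mathsf F_0=\mathsf X,\qquad\mathsf F_T=\{0\}.
$$

**Proposition 4.1.** *There is $c\in\mathsf X$, of arbitrarily small norm, such that $\overline X=0$ is optimal and Assumptions 1–3 hold, but no triple satisfies (i), (ii) and (3.4).*

*Proof.* Here $G=S(T)$. Each $\mathcal T(t)$ is self-adjoint and positive definite, so by (2.1) the same is true of $G$. Thus $G$ is injective and has dense range. Since $G$ is compact, we may choose $c\notin G\mathsf X$, and we may scale $c$ freely.

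The only feasible initial state is $0$, so $\overline X=0$ is optimal. The set $\mathcal R-\mathcal Q=G\mathsf X$ is dense, so Assumption 3 holds.

Suppose that a triple satisfies the three conditions. Then $\varphi_1\in N_{\mathsf X}(0)=\{0\}$. Formula (B.2) with $h=0$ gives $\mathrm I^{1-\alpha}_{T-}[P](0)=-G\varphi_2$. Hence (3.4) becomes $G\varphi_2=\mathsf p^0c$. This forces $\mathsf p^0=0$ and then $\varphi_2=0$, contrary to (i). ∎

For $\alpha>1/2$, $\beta\ge1$ and small $c$, the example meets every hypothesis of [16, Theorem 3.1]. It does not involve the signs discussed in Remark 3.2. The gap in the argument of [16] is that the error $c_\epsilon$ in its formula (5.26) grows with the size of the initial perturbation. The lemma applied next, [10, Chapter 4, Lemma 3.6], needs an error that is uniform over the whole variational set.

## 5. Proof of Theorem 3.1

The proof has four steps.

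**Step 1. Spike variations:** Any polytope of first variations is realized, to first order, by a continuous family of initial states and controls.

**Step 2. Fixed point argument:** If a certain convex set were a neighborhood of the origin, one member of such a family would be feasible and would have a smaller cost.

**Step 3. Separation:** A supporting functional at the origin gives $(\mathsf p^0,\varphi_2)\ne0$.

**Step 4. Duality:** The adjoint equation turns the support inequality into (i)–(iv).

### 5.1. Spike variations

We treat the running cost as one more state coordinate. On $\mathsf Y=\mathsf X\times\mathbb R$, with the sum norm, put

$$
\mathbf S(t)x=(S(t)x,0),\qquad \mathbf K(t)(x,c)=(K(t)x,\gamma_\beta(t)c),
$$

$$
\mathbf f(t,(x,c),v)=(f(t,x,v),l(t,x,v)).
$$

The kernel $\mathbf K$ satisfies the hypotheses of Appendix A. The map $\mathbf f$ is Lipschitz in its second argument with a uniform constant $L$. For $(x,u)\in\mathsf F_0\times\mathcal U$ with state $X$, the function $Y=(X,\mathrm I^\beta_{0+}[l(\cdot,X,u)])$ solves

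$$
Y=\mathbf Sx+\mathbf K*\mathbf f(\cdot,Y,u). \tag{5.1}
$$

Let $\overline Y$ correspond to the optimal pair. Put $B(t)=\partial_Y\mathbf f(t,\overline Y(t),\overline u(t))$ and $g_u=(\Delta_uf,\Delta_ul)$. With $a=x-\overline X_0$, the linearization of (5.1) is

$$
V=\mathbf Sa+\mathbf K*(BV+g_u). \tag{5.2}
$$

The first component of $V$ is $Z=Z^{a,u}$. We define the *increment* and the *first variation* of $(x,u)$ by

$$
\mathcal E(x,u)=\big(X(T)-\overline X(T),\ J(x;u)-J(\overline X_0;\overline u)\big),
$$

$$
d(x,u)=V(T)+\big(0,\ \langle\partial_{X_0}\overline m,a\rangle+\langle\partial_X\overline m,Z(T)\rangle\big).
$$

**Lemma 5.1.** *Let $(x_j,u_j)\in\mathsf F_0\times\mathcal U$ for $j=1,\dots,N$. For $\theta$ in the simplex $\Theta=\{\theta\in[0,1]^N\mid\sum_j\theta_j=1\}$, put $d_\theta=\sum_j\theta_jd(x_j,u_j)$. Given $\epsilon>0$, there are $\delta\in(0,1)$ and pairs $(x_\theta,u_\theta)\in\mathsf F_0\times\mathcal U$ such that $\theta\mapsto\mathcal E(x_\theta,u_\theta)$ is continuous and*

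$$
|\mathcal E(x_\theta,u_\theta)-\delta d_\theta|\le\epsilon\delta\qquad\text{for all }\theta\in\Theta. \tag{5.3}
$$

*Proof.* Let $\delta\in(0,1)$, and cut $[0,T]$ into $n$ equal cells. Starting at the left end of each cell, place consecutive half-open intervals of lengths $\delta\theta_1T/n,\dots,\delta\theta_NT/n$. Let $E_j$ be the union of the $j$th intervals. Then $E=\bigcup_jE_j$ has measure $\delta T$. Set

$$
x_\theta=\overline X_0+\delta\sum_j\theta_j(x_j-\overline X_0)\in\mathsf F_0,\qquad
u_\theta=\begin{cases}u_j&\text{on }E_j,\\ \overline u&\text{off }E.\end{cases}
$$

The function $\chi_j=\mathbf 1_{E_j}-\delta\theta_j$ is bounded by $1$ and has mean zero on every cell. Its integral over any interval is therefore at most $2T/n$ in absolute value. By Lemma A.1(ii), we can fix $n=n(\delta)$, independent of $\theta$, such that

$$
\Big\|\mathbf K*\sum_j\chi_jg_{u_j}\Big\|_\infty\le\delta^2. \tag{5.4}
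$$

Let $Y_\theta$ solve (5.1) for $(x_\theta,u_\theta)$, and let $V_j$ solve (5.2) for $(x_j,u_j)$. Put $V_\theta=\sum_j\theta_jV_j$ and $\widetilde Y=\overline Y+\delta V_\theta$. We show that $\widetilde Y$ nearly solves the equation for $Y_\theta$. Since $g_{u_\theta}=\sum_j\mathbf 1_{E_j}g_{u_j}$, we have

$$
\mathbf Sx_\theta+\mathbf K*\mathbf f(\cdot,\widetilde Y,u_\theta)-\widetilde Y=\mathbf K*\Big(r_\theta+\sum_j\chi_jg_{u_j}\Big), \tag{5.5}
$$

where $r_\theta=\mathbf f(\cdot,\widetilde Y,u_\theta)-\mathbf f(\cdot,\overline Y,u_\theta)-\delta BV_\theta$. Fix $R>\max_j\|V_j\|_\infty$, and define

$$
\omega_\delta(t)=\sup_{0<|y|\le\delta R}\frac{|\mathbf f(t,\overline Y(t)+y,\overline u(t))-\mathbf f(t,\overline Y(t),\overline u(t))-B(t)y|}{|y|}.
$$

This function is measurable because $\mathsf Y$ is separable. It is bounded by $2L$ and tends to $0$ pointwise as $\delta\downarrow0$. Moreover,

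$$
|r_\theta|\le\delta R\,(2L\mathbf 1_E+\omega_\delta).
$$

By dominated convergence, $\|r_\theta\|_q=o(\delta)$ uniformly in $\theta$. Hence (5.4), (5.5) and Lemmas A.1(i) and A.2 give

$$
\sup_{\theta\in\Theta}\|Y_\theta-\overline Y-\delta V_\theta\|_\infty=o(\delta).
$$

Since $m$ is Fréchet differentiable, (5.3) holds for small $\delta$.

Fix such a $\delta$ and let $\theta'\to\theta$. Then $x_{\theta'}\to x_\theta$, and the measure of $\{u_{\theta'}\ne u_\theta\}$ tends to $0$. Thus $\mathbf f(\cdot,Y_\theta,u_{\theta'})\to\mathbf f(\cdot,Y_\theta,u_\theta)$ in $L^q$. Applying Lemma A.2 to the equation for $Y_{\theta'}$, with $Y_\theta$ as the approximate solution, gives $Y_{\theta'}\to Y_\theta$ uniformly. This proves continuity. ∎

### 5.2. Fixed point argument

Consider the convex sets

$$
\mathcal D=\operatorname{co}\{d(x,u)\mid(x,u)\in\mathsf F_0\times\mathcal U\},\qquad
\mathcal C=(\mathsf F_T-\overline X(T))\times(-\infty,0].
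$$

Both contain $0$, and $\mathcal C$ is closed. We use Kakutani's theorem [7]: if $\Psi$ assigns to each point of a simplex a nonempty convex subset of that simplex, and $\Psi$ has a closed graph, then $\theta\in\Psi(\theta)$ for some $\theta$.

**Lemma 5.2.** *If $\mathsf F_0$ is bounded, then $\mathcal D$ is bounded and $0$ is not an interior point of $\operatorname{cl}(\mathcal D-\mathcal C)$.*

*Proof.* The data $a$ and $g_u$ in (5.2) are bounded uniformly over $\mathsf F_0\times\mathcal U$. So is $V$, by Lemma A.2 with $\widetilde Y=0$. Now $\mathbf S(T)$ is compact, and so is $g\mapsto(\mathbf K*g)(T)$ by Lemma A.1(i). Hence the vectors $V(T)$ form a precompact set, and so do the first variations. In particular, $\mathcal D$ is bounded.

Suppose that $3\mathbb B\subset\operatorname{cl}(\mathcal D-\mathcal C)$, where $\mathbb B$ is the closed ball of some radius $\epsilon>0$ about $0$. Among the first variations choose a finite $\epsilon$-net $d(x_1,u_1),\dots,d(x_N,u_N)$. Let $\Sigma=\{d_\theta\mid\theta\in\Theta\}$ be its convex hull. Then $\mathcal D\subset\Sigma+\mathbb B$, so every $\psi\in\mathsf Y^*$ satisfies

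$$
3\epsilon|\psi|\le\sup_{\Sigma-\mathcal C}\psi+\epsilon|\psi|.
$$

The set $\Sigma-\mathcal C$ is convex, and it is closed because $\Sigma$ is compact. The Hahn–Banach theorem therefore gives

$$
2\mathbb B\subset\Sigma-\mathcal C. \tag{5.6}
$$

Take $\delta$ and $(x_\theta,u_\theta)$ from Lemma 5.1, and define

$$
\rho(\theta)=\delta^{-1}\mathcal E(x_\theta,u_\theta)-d_\theta+(0,\epsilon),\qquad
\Psi(\theta)=\{\theta'\in\Theta\mid d_{\theta'}+\rho(\theta)\in\mathcal C\}.
$$

Since $-\rho(\theta)\in2\mathbb B$, the convex set $\Psi(\theta)$ is nonempty by (5.6). The graph of $\Psi$ is closed because $\rho$ is continuous and $\mathcal C$ is closed. At a fixed point $\theta$ of $\Psi$ we obtain

$$
\mathcal E(x_\theta,u_\theta)+(0,\delta\epsilon)\in\delta\mathcal C\subset\mathcal C.
$$

Thus $(x_\theta,u_\theta)$ satisfies (1.3), and its cost is at most $J(\overline X_0;\overline u)-\delta\epsilon$. This contradicts optimality. ∎

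### 5.3. Separation

For any $n\ge1$, we are free to replace $\mathsf F_0$ by

$$
\mathsf F_0^n=\{x\in\mathsf F_0\mid|x-\overline X_0|\le n\}.
$$

Indeed, the pair remains optimal and the normal cone at $\overline X_0$ is unchanged. Since (3.5) follows from (i) and (3.4), the conclusions of the theorem are unchanged as well.

We claim that, possibly after such a replacement, there is $(\varphi_2,\mathsf p^0)\ne0$ with

$$
\langle\varphi_2,y\rangle-\mathsf p^0c\ge0\qquad\text{for all }(y,c)\in\mathcal D-\mathcal C. \tag{5.7}
$$

Let $W$ be the projection of $\mathcal D-\mathcal C$ onto $\mathsf X$. It contains $0$ and is a translate of $\mathcal R-\mathcal Q$:

$$
W=\mathcal R-\mathcal Q+\overline X(T)-G\overline X_0.
$$

If the closed linear span of $W$ is not $\mathsf X$, take $\mathsf p^0=0$ and any $\varphi_2\ne0$ that vanishes on $W$.

Otherwise, $\operatorname{cl}W$ has an interior point by Assumption 3. We can keep this property while making $\mathsf F_0$ bounded. For if $\mathsf F_0$ is unbounded, then $W$ has an interior point by Assumption 4. Also $W=\bigcup_nW_n$, where $W_n$ corresponds to $\mathsf F_0^n$. By Baire's theorem some $\operatorname{cl}W_n$ has an interior point, and we pass to that $\mathsf F_0^n$.

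With $\mathsf F_0$ bounded, let $c_0$ be an upper bound for the last coordinate on $\mathcal D$. Then $\operatorname{cl}(\mathcal D-\mathcal C)$ contains $(\operatorname{cl}W)\times[c_0,\infty)$, so it has an interior point. By Lemma 5.2, the origin is on its boundary. A supporting functional at the origin gives (5.7).

### 5.4. Proof of (i)–(iv): duality

Applying (5.7) on $-\mathcal C$ gives $\mathsf p^0\le0$ and $\varphi_2\in N_{\mathsf F_T}(\overline X(T))$. Put $\eta=-\varphi_2+\mathsf p^0\partial_X\overline m$. Lemma B.1 provides the unique solution $P$ with terminal value $\eta$, which is (ii). Define

$$
\varphi_1=\mathrm I^{1-\alpha}_{T-}[P](0)+\mathsf p^0\partial_{X_0}\overline m.
$$

Then (3.4) holds.

Let $(x,u)\in\mathsf F_0\times\mathcal U$, $a=x-\overline X_0$ and $Z=Z^{a,u}$. At the point $d(x,u)$, inequality (5.7) reads

$$
\langle\eta,Z(T)\rangle+\mathsf p^0\int_0^Tw\,\big(\langle\partial_X\overline l,Z\rangle+\Delta_ul\big)\,\mathrm dt+\mathsf p^0\langle\partial_{X_0}\overline m,a\rangle\le0. \tag{5.8}
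$$

Put $b=\partial_X\overline f\,Z+\Delta_uf$. This function is bounded, and $K*b=Z-S(\cdot)a$. Pair (B.1) with $b$, apply Fubini's theorem, and then use (B.2) at $t=0$:

$$
\begin{aligned}
\int_0^T\langle P,b\rangle\,\mathrm dt
&=\langle\eta,(K*b)(T)\rangle+\int_0^T\langle h,K*b\rangle\,\mathrm dt\\
&=\langle\eta,Z(T)\rangle+\int_0^T\langle h,Z\rangle\,\mathrm dt-\langle\mathrm I^{1-\alpha}_{T-}[P](0),a\rangle.
\end{aligned}
$$

The term $\int_0^T\langle P,\partial_X\overline f\,Z\rangle\,\mathrm dt$ occurs on both sides and cancels. Substituting what remains into (5.8) yields

$$
\langle\varphi_1,x-\overline X_0\rangle+\int_0^T\big(H(t,u(t))-H(t,\overline u(t))\big)\,\mathrm dt\le0. \tag{5.9}
$$

The choice $u=\overline u$ gives $\varphi_1\in N_{\mathsf F_0}(\overline X_0)$. This completes (i), and hence (iii).

Finally, take $x=\overline X_0$ and fix $v\in\mathsf U$. Let $u=v$ on the measurable set where $H(t,v)>H(t,\overline u(t))$, and let $u=\overline u$ elsewhere. By (5.9), that set is null. Let $v$ range over a countable dense subset of $\mathsf U$. Continuity of $H(t,\cdot)$ then gives (iv). ∎

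## 6. Conclusions

Under Assumptions 1–4, the maximum principle for **(P)** follows from one linearization, a fixed point on a simplex, and a supporting hyperplane. The finiteness of the codimension in Assumption 3 was never used, in line with the quasisolid sets of [9]. Two questions remain.

- The polytope in Lemma 5.2 comes from compactness of the semigroup. Is there an equally short argument for noncompact semigroups?
- Assumption 4 cannot be deleted, but it is not necessary in every individual problem. Which problems in the excluded case still have a nonzero multiplier?

## Appendix A. Volterra equations

Let $\mathsf Y$ be a Banach space. Let $k$ belong to the Bochner space $L^{q'}$ on $[0,T]$ with values in the compact operators on $\mathsf Y$. Both $K$ and $\mathbf K$ are of this type.

**Lemma A.1.**

(i) *The map $g\mapsto k*g$ is bounded from $L^q([0,T];\mathsf Y)$ to $C([0,T];\mathsf Y)$, and $g\mapsto(k*g)(T)$ is compact.*

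(ii) *Fix $g\in L^q([0,T];\mathsf Y)$. Then $\|k*(\chi g)\|_\infty\to0$ as $\nu\downarrow0$, uniformly over the measurable $\chi:[0,T]\to[-1,1]$ that satisfy $|\int_I\chi|\le\nu$ for every interval $I\subset[0,T]$.*

*Proof.* For $|\chi|\le1$, Hölder's inequality gives

$$
\sup_t|(k*(\chi g))(t)|\le\|k\|_{q'}\|g\|_q.
$$

Hence both assertions pass to linear combinations and limits in $k$, and (ii) also passes to those in $g$. Step functions are dense, so we may assume that $k=\mathbf 1_IC$ with $I$ an interval and $C$ compact. Then

$$
(k*g)(t)=C\int_{(t-I)\cap[0,T]}g(s)\,\mathrm ds,
$$

which proves (i). In (ii) we may also assume that $g=\mathbf 1_{I'}y$ with $I'$ an interval. Then $\|k*(\chi g)\|_\infty\le\nu|Cy|$. ∎

**Lemma A.2.** *Let $y_0\in C([0,T];\mathsf Y)$. Let $F:[0,T]\times\mathsf Y\to\mathsf Y$ be strongly measurable in $t$ and $L$-Lipschitz in $y$, with $F(\cdot,0)$ bounded. Then $Y=y_0+k*F(\cdot,Y)$ has exactly one continuous solution $Y$. Moreover, every $\widetilde Y\in C([0,T];\mathsf Y)$ satisfies*

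$$
\|\widetilde Y-Y\|_\infty\le M\,\|y_0+k*F(\cdot,\widetilde Y)-\widetilde Y\|_\infty,
$$

*where $M$ depends only on $k$, $L$ and $T$.*

*Proof.* Choose $\lambda\ge0$ with $L\int_0^Te^{-\lambda t}|k(t)|\,\mathrm dt\le\frac12$. In the norm $\sup_te^{-\lambda t}|Y(t)|$, the map $Y\mapsto y_0+k*F(\cdot,Y)$ is a contraction with constant $\frac12$. It therefore has a unique fixed point. The distance from any point to the fixed point is at most twice the distance from that point to its image. This gives the estimate with $M=2e^{\lambda T}$. ∎

## Appendix B. The adjoint equation

**Lemma B.1.** *For every $\eta\in\mathsf X^*$ and $\mathsf p^0\in\mathbb R$, equation (3.2) has exactly one solution $P\in L^1([0,T];\mathsf X^*)$ with terminal value $\eta$. It is the unique $L^1$ solution of the mild equation*

$$
P(t)=K(T-t)^*\eta+\int_t^TK(s-t)^*h(s)\,\mathrm ds. \tag{B.1}
$$

*For all $t\in[0,T)$ and $x\in\mathsf X$,*

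$$
\langle\mathrm I^{1-\alpha}_{T-}[P](t),x\rangle=\langle\eta,S(T-t)x\rangle+\int_t^T\langle h(s),S(s-t)x\rangle\,\mathrm ds. \tag{B.2}
$$

*In particular, $\mathrm I^{1-\alpha}_{T-}[P]$ is weak-$*$ continuous and has weak-$*$ limit $\eta$ at $T$.*

*Proof.* For any $P\in L^1([0,T];\mathsf X^*)$, define $h$ as in (3.2), and let $\Lambda P$ be the right side of (B.1).

We first check that $\Lambda P$ is well defined. The function $h$ is weak-$*$ measurable, and $|h|$ is integrable. The integrand in (B.1) is therefore weak-$*$ measurable in $(t,s)$. It is separably valued, because $K(\cdot)^*$ is norm continuous on $(0,T]$ with compact values. By Pettis' theorem in its form for norming subspaces [6, Section 1.1], a separably valued weak-$*$ measurable function is strongly measurable. Hence $\Lambda$ maps $L^1$ into itself.

Choose $\lambda$ as in the proof of Lemma A.2, with $k=K$ and $L=\sup|\partial_Xf|$. Then $\Lambda$ is a contraction in the norm $\int_0^Te^{-\lambda(T-t)}|P(t)|\,\mathrm dt$. So (B.1) has exactly one solution.

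Keep $P$ arbitrary for the moment. Fubini's theorem and the first identity in (2.2) show that (B.2) holds with $\Lambda P$ on the left. The integrals converge absolutely for every $t<T$, since $\gamma_{1-\alpha}*\gamma_\alpha=1$. Inserting the second identity in (2.2) shows that (3.3) holds with $\Lambda P$ in place of $P$ and with the same $h$. Thus the fixed point of $\Lambda$ is a solution and satisfies (B.2). The weak-$*$ continuity follows from (B.2) by dominated convergence.

Conversely, let $P$ satisfy (3.3), and put $y=P-\Lambda P$. For almost every $t$,

$$
\langle\mathrm I^{1-\alpha}_{T-}[y](t),x\rangle+\int_t^T\langle y(s),Ax\rangle\,\mathrm ds=0\qquad\text{for all }x\in D(A).
$$

Replace $x$ by $K(t-\tau)x$ and integrate over $t\in(\tau,T)$. By Fubini's theorem and (2.2), the result is

$$
\int_\tau^T\langle y(s),x\rangle\,\mathrm ds=0\qquad\text{for all }\tau\in[0,T)\text{ and }x\in D(A).
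$$

Since $D(A)$ is dense, $y=0$. Hence $P$ is the fixed point of $\Lambda$. ∎
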